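# Revenue Management Without a Choice Model: The Optimal Competitive Ratio for Large-Capacity Network Booking

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study network revenue management when the seller has neither a demand forecast nor a model of customer choice. Each customer names a market, is shown some itineraries and fares, and buys at most one. Her choice model is regular but unknown, and an adversary may vary it from one customer to the next. For every set of routes and fares, we determine the best competitive ratio that can be guaranteed on all networks operating those routes, with any number of flights per route. The answer is exact to within $1/n$, where $n$ is the smallest flight capacity. It is the value of a fare-splitting program in which the customer appears as one more leg. Inventory-based bid prices plus a random markup achieve the guarantee. No policy can guarantee more than the value of the program, even if it learns each customer's preferences after she leaves. We solve the program in closed form for an interval of fares and any number of legs. For parallel flights, the reciprocal of the optimal large-capacity ratio exceeds the single-flight value by at most $\ln 4$.

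---

Ball and Queyranne [3] showed that a single flight can be managed without forecasts. With fares $f_1>\dots>f_m$, nested booking limits earn at least $1/\Delta$ of the offline optimal revenue, where $\Delta=m-\sum_{i=2}^m f_i/f_{i-1}$, and no policy can guarantee more. When fares range over an interval $[r,1]$, the constant is $\Delta=1+\ln(1/r)$. In their model every request specifies its flight and its fare. Citing [18], they note that nesting by fare order might not be optimal when customers behave otherwise.

In practice the seller moves first. It displays flights and fares, and the customer chooses. A traveler who would have paid the full fare may take the discount. One who would have accepted an empty flight may take the last seat on a popular one. The tight competitive analyses of this situation for several flights [12, 15] assume that the arriving customer's choice probabilities are given to the seller. Those probabilities are themselves a forecast.

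In this paper we remove that assumption. The seller knows its network and fares, sees the market in which each customer is searching, and records its own sales. We assume only that choice is *regular*: adding products never makes an existing option, or the decision not to buy, more likely. Every random utility model is regular.

Our main result, Theorem 1, identifies the best large-capacity guarantee for any set of routes and fares, taken over all numbers of flights per route. The policy that achieves it is simple. Each flight carries a bid price that rises with its bookings. For each customer the seller draws one random markup, and offers the products whose fare covers the bid prices plus the markup.

**Example:** *An airline operates many flights between two cities. Each has 100 seats, sold at \$1,000 or \$500. Nothing is known about how many customers will come or how they choose. What share of the offline optimal revenue can be guaranteed?*

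**Answer:** *Call a flight busy once 75 seats are sold. With probability 3/4, show the customer both fares on the flights that are not busy, and the full fare on the busy flights that still have seats. With probability 1/4, show her only the full fare on the flights that are not busy. In expectation this earns at least 37.5% of the optimum on every customer sequence. No policy guarantees more for every number of flights. See Section 2.1.* □

This policy sometimes closes the full fare on one flight while selling it on another. Some departure from fare order is necessary when the fare range is wide: in Section 2.3 we show that fare-ordered policies are then strictly worse.

For fares in $[r,1]$ and itineraries of at most $L$ legs, Theorem 2 gives the large-capacity ratio in closed form. For parallel flights ($L=1$), its reciprocal is

$$\frac{2}{1+\sqrt{1-r}}+\ln\frac{1+\sqrt{1-r}}{1-\sqrt{1-r}}\;\le\;\Delta+\ln 4 .$$

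Thus the losses from unknown future demand and from unknown present preferences largely overlap. The natural combination of earlier single-leg ideas gives the guarantee $1/((L+1)\Delta)$. Ours is larger by a factor that tends to $L+1$ as $r\to0$.

Exact ratios were known for two special cases. Without capacity limits, a random price guarantees $1/\Delta$ [5, 10], and Berbeglia and Joret [4] obtain the same bound for revenue-ordered assortments under regular choice. For one flight, Ma, Simchi-Levi and Teo [16] show that $1/\Delta$ remains attainable when customers buy down, even without information on valuations.

For several flights, Golrezaei, Nazerzadeh and Rusmevichientong [12] and Ma and Simchi-Levi [15] obtain tight large-capacity ratios when choice models are revealed. Huh, Paat and Queyranne [13] study the policy that offers everything in stock. For revealed multi-leg requests, logarithmic guarantees go back to [2, 8]. With a single fare, exact results for two legs and asymptotically tight results for many legs appear in [7, 11, 19].

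The closest precursor of our policy is due to Awerbuch, Azar and Meyerson [1]. They add a random surcharge to the price set by an online allocation algorithm. For utility-maximizing buyers, the revenue is within a factor of order $R+\log(1/r)$ of the optimum, where $R$ is the algorithm's own approximation factor. The idea of a markup, and the fact that the two losses add in order of magnitude, are theirs. What is new here, to our knowledge, is the exact ratio for every fare structure, with a matching impossibility result and a guarantee for all regular choice models. Our proofs also use the standard primal–dual division of revenue between resources and customers (see [17]), and the random elimination of resources from [14].

Section 1 treats general networks. Section 2 computes the ratio explicitly and compares it with simpler policies. The more technical proofs are in the Appendix.

## 1 General networks

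### 1.1 The booking problem

We scale fares to lie in $[r,1]$, with $r>0$. There are finitely many *routes* and finitely many *markets*. A *fare rule* $(g,S,f)$ says that a journey over the nonempty set of routes $S$ may be sold in market $g$ at fare $f$. A *fare structure* $\mathcal F$ is any nonempty set of rules. For a given rule we write $S^+=S\cup\{g\}$.

A *network over* $\mathcal F$ has finitely many flights and products. Flight $i$ operates route $k(i)$ and has $n_i$ seats. Product $j$ follows some rule $(g_j,S_j,f_j)\in\mathcal F$. It uses one seat on each flight of a set $U_j$, which contains exactly one flight from each route in $S_j$. Every network of flights fits this description, since each flight may be given its own route.

Customers $t=1,2,\dots$ arrive in sequence, and their number is unknown. Customer $t$ announces her market $g(t)$. The policy offers a set $O$ of products from that market, all with seats available. Independently of the past, she buys $j\in O$ with probability $\pi_t(j,O)$. We put $\pi_t(j,O)=0$ for $j\notin O$, and $\pi_t(O)=\sum_j\pi_t(j,O)\le 1$. Regularity means that

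$$\pi_t(j,O')\le\pi_t(j,O)\quad\text{and}\quad \pi_t(O)\le\pi_t(O')\qquad\text{whenever } j\in O\subseteq O'.$$

The input sequence of markets and choice models is fixed in advance, and the choice models are not revealed. Let $v'$ be the policy's revenue. Let $v^*$ be the largest expected revenue of an offline policy, which knows the whole sequence. The *competitive ratio* of a policy on a network is the infimum of $E[v']/v^*$ over input sequences with $v^*>0$.

A customer with a fixed preference list is regular. Our guarantees therefore also hold, realization by realization, against an offline policy that knows all the realized utilities in a random utility model.

Let $z_{tj}$ be the probability that an optimal offline policy sells $j$ to $t$. Then $v^*=\sum_{t,j}f_jz_{tj}$, and

$$\sum_t\sum_{j:\,i\in U_j}z_{tj}\le n_i\quad\text{for all } i,\qquad\qquad \sum_{j\in O}z_{tj}\le\pi_t(O)\quad\text{for all } t,O. \tag{1}$$

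The second inequality holds because, whichever set $O'$ the offline policy offers, $\sum_{j\in O}\pi_t(j,O')\le\pi_t(O\cap O')\le\pi_t(O)$.

### 1.2 The optimal policy and its ratio

For a probability distribution $\mu$ on $[0,1]$, define

$$V_\mu(x)=\int y\,\mathbf 1\{y\le x\}\,d\mu(y),\qquad x\in\mathbb R .$$

This function is nondecreasing and right-continuous, and it vanishes for $x\le0$.

A *split* of a rule $(g,S,f)$ is a vector $(x_k)_{k\in S^+}\ge0$ with sum $f$. It divides the fare among the legs and the customer. Choose a distribution $\mu_k$ for every route and every market $k$, and write $V_k=V_{\mu_k}$. The *fare-splitting program* seeks the largest $c$ for which some such choice satisfies

$$\sum_{k\in S^+}V_k(x_k)\ \ge\ c\,f\qquad\text{for every rule }(g,S,f)\in\mathcal F\text{ and every split } x. \tag{2}$$

We denote its value by $\rho(\mathcal F)$. The maximum is attained, because the distributions on $[0,1]$ form a weakly compact set on which each map $\mu\mapsto V_\mu(x)$ is upper semicontinuous. Note that markets and routes play identical roles in (2).

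Given the distributions, let $p_k(y)=\min\{x\in[0,1]:\mu_k([0,x])\ge y\}$ for $0<y\le1$. When $q$ seats of flight $i$ have been sold, its *bid price* is

$$P_i(q)=p_{k(i)}\!\left(\frac{q+1}{n_i}\right)\quad\text{for } q<n_i,\qquad P_i(n_i)=\infty .$$

**Markup policy:** For customer $t$, draw $M_t$ independently from $\mu_{g(t)}$. Offer each product $j$ of her market for which

$$f_j\ \ge\ M_t+\sum_{i\in U_j}P_i(q_i),$$

where $q_i$ is the number of seats sold so far on flight $i$.

The bid prices are order quantity controls in the sense of [3]. Let $W_i(q)=\sum_{s<q}P_i(s)$ be the total of the bid prices collected on the first $q$ seats.

**Lemma 1** *If $0\le x<P_i(q)$ or $x=0$, then $W_i(q)\ge n_iV_{k(i)}(x)-x$. The term $-x$ may be dropped if $n_i\,\mu_{k(i)}([0,x])$ is an integer.*

**Proof.** The case $x=0$ is trivial. Otherwise write $k=k(i)$ and $y=\mu_k([0,x])$. Since $p_k(s)\le x$ exactly when $s\le y$, we have $V_k(x)=\int_0^yp_k(s)\,ds$. The hypothesis gives $y<(q+1)/n_i$. As $p_k$ is nondecreasing,

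$$V_k(x)\le\int_0^{q/n_i}p_k(s)\,ds+x\,(y-q/n_i)^+\le \frac{W_i(q)+x}{n_i}.$$

If $n_iy$ is an integer, then $y\le q/n_i$ and the second term is zero. □

**Proposition 1** *Suppose the distributions satisfy (2). On every network over $\mathcal F$ whose flights have at least $n$ seats, the markup policy has competitive ratio at least $c-1/n$. The term $1/n$ may be dropped if $n_i\,\mu_{k(i)}([0,x])$ is an integer for all $i$ and $x$.*

**Proof.** Let $Y_t=M_t$ if customer $t$ buys, and $Y_t=0$ otherwise. Let $W_i$ be the final value of $W_i(q_i)$. Every fare paid covers the markup and the bid prices, so

$$v'\ge\sum_tY_t+\sum_iW_i. \tag{3}$$

Let $P_i^t$ be the bid price of flight $i$ when $t$ arrives, and put $u_{tj}=f_j-\sum_{i\in U_j}P_i^t$. With markup $m$, the policy offers the set $O_t(m)$ of products in market $g(t)$ with $u_{tj}\ge m$. Let $\bar Y_t$ be the expectation of $Y_t$ given the history before $t$. By (1),

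$$\bar Y_t=\int m\,\pi_t(O_t(m))\,d\mu_{g(t)}(m)\ \ge\ \sum_jz_{tj}V_{g(t)}(u_{tj}),\qquad \sum_iW_i\ \ge\ \sum_{t,j}z_{tj}\sum_{i\in U_j}\frac{W_i}{n_i}. \tag{4}$$

We claim that, on every sample path and for every product $j$ in the market $g=g(t)$,

$$V_g(u_{tj})+\sum_{i\in U_j}\frac{W_i}{n_i}\ \ge\ \Big(c-\frac1n\Big)f_j. \tag{5}$$

Take numbers $x_i\ge0$, $i\in U_j$, with sum at most $f_j$, such that each $x_i$ is either zero or smaller than $P_i^t$. Put $x_g=f_j-\sum_ix_i$. Lemma 1 and (2) give

$$V_g(x_g)+\sum_{i\in U_j}\frac{W_i}{n_i}\ \ge\ V_g(x_g)+\sum_{i\in U_j}V_{k(i)}(x_i)-\frac{f_j}{n}\ \ge\ \Big(c-\frac1n\Big)f_j .$$

**Case I:** $u_{tj}<0$. The $x_i$ can be chosen to sum to $f_j$. Then $V_g(x_g)=0=V_g(u_{tj})$, and (5) follows.

**Case II:** $u_{tj}\ge0$. Let each $x_i$ increase to $P_i^t$. Then $x_g$ decreases to $u_{tj}$, and (5) follows by right-continuity.

Combining (4) and (5), on every sample path,

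$$\sum_t\bar Y_t+\sum_iW_i\ \ge\ (c-1/n)\,v^*. \tag{6}$$

Taking expectations and using (3) proves the result. Under the integrality condition, Lemma 1 has no error term, so the $1/n$ disappears throughout. □

One aim of [3] was to dispense with risk neutrality. Our policy is randomized, but its guarantee holds nearly in full with high probability whenever the optimal revenue is large compared with the top fare.

**Corollary 1** *In the setting of Proposition 1, suppose $w=(c-1/n)v^*>0$. For any $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$v'\ge w-\sqrt{2w\ln(1/\delta)}.$$

The proof is in the Appendix.

We now turn to the limit on all policies. A *pattern* $e$ is a rule $(g_e,S_e,f_e)$ together with a split $(x_{ek})$. For a finite list $\mathcal E$ of patterns, repetitions allowed, and a route or market $k$, define

$$N_k(x)=\#\{e\in\mathcal E:\ k\in S_e^+,\ x_{ek}\ge x\},\qquad \alpha_k=\max_{x\ge0}\,xN_k(x).$$

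**Lemma 2** *For every $c>\rho(\mathcal F)$ there is a finite list $\mathcal E$ with $\sum_k\alpha_k<c\sum_{e\in\mathcal E}f_e$.*

The proof is a separation argument and is given in the Appendix. The next proposition turns such a list into an adversary.

**Proposition 2** *For every $c>\rho(\mathcal F)$ and every $n\ge1$, there is a network over $\mathcal F$, with $n$ seats on each flight, on which every policy has competitive ratio less than $c$. This remains true if each customer maximizes her valuation less the fare, and the policy is told her valuations after she leaves.*

**Proof.** Take $\mathcal E$ from Lemma 2, and let $T$ and $D$ be large integers. We construct a random input with $T$ periods.

*Flights.* For each route $k$ used in $\mathcal E$, let $\xi_{k1}<\dots<\xi_{kh_k}$ be the distinct values of $x_{ek}$. Put $N_{k\ell}=N_k(\xi_{k\ell})$ and $h=\max_kh_k$. For each such route and each period $s$, create a *cohort* of $DN_{k1}$ flights. The network contains every product that follows a rule appearing in $\mathcal E$.

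The cohort created for period $s$ has age $\ell$ in period $s+\ell-1$. At age 1 all its flights are *active*. At age $\ell+1\le h_k$, the active flights are a uniformly random subset, of size $DN_{k,\ell+1}$, of those active at age $\ell$. All these draws are independent. No flight is active outside ages $1,\dots,h_k$. An active flight $i$ of age $\ell$ has *worth* $\lambda_i=\xi_{k\ell}$.

*Customers.* In each period, $nDN_g(0)$ customers arrive in each market $g$. Each independently draws a uniformly random pattern $e$ of her market from $\mathcal E$, and sets $u=x_{eg}$. She is interested only in products whose flights are all active. She values such a product $j$ at

$$u+\sum_{i\in U_j}\lambda_i .$$

She buys an offered product of largest surplus if that surplus is nonnegative, with ties broken in a fixed order. This is a regular choice model.

We let the policy see all past valuations and the current worths. Only the current $u$ and the future are hidden.

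*Online revenue.* Write the fare of each product sold as $\sum_{i\in U_j}\lambda_i$ plus a *margin*. A customer's surplus is $u$ less the margin. Let $m$ be the smallest margin among the offered products that interest her. She buys exactly when $u\ge m$, and then pays margin $m$. Since $u$ is independent of the offer, her expected margin is at most

$$\max_{m\ge0}\ m\,\Pr(u\ge m)=\alpha_g/N_g(0).$$

Margins in market $g$ therefore total at most $nD\alpha_g$ per period in expectation.

Next consider one cohort on route $k$. Let $X_\ell$ be the number of its seats sold at age $\ell$. Let $Z_\ell\le n$ be the average number of seats sold, by the end of age $\ell$, on the flights active at that age, and let $Z_0=0$. Each active set is a uniform subset of the previous one, independent of the past. Hence

$$E[Z_\ell]=E[Z_{\ell-1}]+\frac{E[X_\ell]}{DN_{k\ell}},\qquad\text{so that}\qquad \sum_\ell \frac{E[X_\ell]}{DN_{k\ell}}\le n .$$

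Since $\xi_{k\ell}\le\alpha_k/N_{k\ell}$, the expected worth collected from the cohort is $\sum_\ell\xi_{k\ell}E[X_\ell]\le nD\alpha_k$. Summing over markets, periods and cohorts,

$$E[v']\le nDT\sum_k\alpha_k. \tag{7}$$

*Offline revenue.* Say that a flight *retires* in its last active period. Consider a period $s$ with $h\le s\le T$, so that cohorts of all ages are present. Put $N_{k,h_k+1}=0$. The number of flights on route $k$ that retire in this period with worth $\xi_{k\ell}$ is

$$D(N_{k\ell}-N_{k,\ell+1})=D\cdot\#\{e:\ k\in S_e,\ x_{ek}=\xi_{k\ell}\}.$$

The retiring flights can thus be arranged into disjoint itineraries, $D$ for each $e\in\mathcal E$, in which the flight on route $k$ has worth $x_{ek}$. A customer who drew $e$ values such an itinerary at exactly $f_e$. She buys it if it is the only product offered.

The number of customers who drew $e$ in this period is binomial, with mean $nD$ and variance at most $nD$. In expectation, at least $nD-\sqrt{nD}$ of them can be seated on these $D$ itineraries. Each flight retires only once, so

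$$E[v^*]\ge(T-h+1)\big(nD-\sqrt{nD}\big)\sum_ef_e. \tag{8}$$

For large $T$ and $D$, Lemma 2, (7) and (8) give $E[v']<c\,E[v^*]$ for every policy. Some realization of the input therefore has a ratio below $c$. □

The bound (7) does not use the values of the fares. It also holds for an online seller who may post arbitrary prices on these itineraries. Propositions 1 and 2 together give our main result.

**Theorem 1** *Let $\mathcal F$ be any fare structure. Let $c^*(\mathcal F,n)$ be the best competitive ratio that can be guaranteed, under unobserved regular choice, on all networks over $\mathcal F$ whose flights have at least $n$ seats. Then*

$$\rho(\mathcal F)-\frac1n\ \le\ c^*(\mathcal F,n)\ \le\ \rho(\mathcal F).$$

*The markup policy achieves the lower bound. The upper bound holds even if each customer's preferences are revealed after she leaves.*

For finite $\mathcal F$ with at most $L$ legs per rule, $\rho(\mathcal F)$ can be approximated by linear programming. Round each $\mu_k$ down to the grid consisting of $0$ and the points $x_0(1+\varepsilon)^s$, $s\ge0$, where $x_0=\varepsilon r/(L+1)$. The rounded distribution has $\hat V_k\ge V_k/(1+\varepsilon)-x_0$, so at most $2\varepsilon$ is lost in $c$. Each $\hat V_k$ is constant between grid points. Thus (2) reduces to finitely many linear constraints, polynomially many for fixed $L$.

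## 2 Fare classes and fare ranges

Fix a set of fares $F\subseteq[r,1]$. Consider the structure with one market and $L$ routes, in which the journey over all $L$ routes may be sold at any fare in $F$. Denote its value by $\rho_L(F)$. The case $L=1$ is that of parallel flights. The case $L=2$ is that of connections through a hub.

**Lemma 3** *The value $\rho_L(F)$ is the largest $c$ for which a single distribution $\mu$ satisfies*

$$\sum_{k=0}^LV_\mu(x_k)\ge cf\qquad\text{whenever } x_0,\dots,x_L\ge0,\quad \sum_{k=0}^Lx_k\ge f\in F. \tag{9}$$

*Used for every route and market, this $\mu$ satisfies (2) for every fare structure with fares in $F$ and at most $L$ legs per rule.*

**Proof.** Suppose $\mu_0,\dots,\mu_L$ satisfy (2). Apply (2) to the $L+1$ cyclic shifts of a split and average. This shows that the average of the $\mu_k$ satisfies (9) when $\sum_kx_k=f$. Monotonicity of $V_\mu$ extends it to larger sums. Conversely, (9) implies (2) after a split with fewer parts is padded with zeros. □

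By Theorem 1, $\rho_L(F)$ is therefore the optimal large-capacity guarantee over all networks with at most $L$ legs per itinerary and fares in $F$.

Our upper bounds on $\rho_L(F)$ start from a consequence of Fubini's theorem:

$$\int_0^\infty V_\mu(x)\,\frac{dx}{x^2}=\mu((0,1])\le1. \tag{10}$$

### 2.1 Two fare classes

**Proposition 3** *For $0<r\le1/2$,*
$$\rho_1(\{r,1\})=\frac{2-r}{8-10r+4r^2}.$$

**Proof.** Let $R=4-4r+2r/(2-r)$, the reciprocal of the stated value. Give $\mu$ the masses

$$\frac2R\ \text{ at }\ \frac r2,\qquad \frac{2(1-2r)}R\ \text{ at }\ \frac12,\qquad \frac{2r}{(2-r)R}\ \text{ at }\ 1-\frac r2 .$$

These sum to 1. At the three points, $RV_\mu$ jumps by $r$, $1-2r$ and $r$.

In a split of $r$, the larger part is at least $r/2$ and contributes at least $r$. In a split of 1, the larger part contributes 1 if it is at least $1-r/2$. Otherwise it contributes at least $1-r$, while the smaller part exceeds $r/2$ and contributes at least $r$. So (9) holds with $c=1/R$.

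Conversely, let $V=V_\mu$ satisfy (9). The function $\omega(x)=x^{-2}-(1-x)^{-2}$ is nonnegative and decreasing on $(0,1/2]$. By (10),

$$1\ \ge\ \int_0^{1/2}V\omega\,dx+\int_0^{1/2}\frac{V(x)+V(1-x)}{(1-x)^2}\,dx+\int_1^\infty\frac{V(x)}{x^2}\,dx .$$

Each of the last two terms is at least $c$. In the first, pair each $x\in[r/2,r)$ with $r-x$, noting that $\omega(r-x)\ge\omega(x)$, and use $V\ge cr$ beyond $r$. That term is then at least

$$cr\int_{r/2}^{1/2}\omega\,dx=c\Big(2-4r+\frac{2r}{2-r}\Big).$$

Hence $cR\le1$. □

For $r=1/2$ the ratio is $3/8$, and $\mu$ has mass $3/4$ at $1/4$ and mass $1/4$ at $3/4$. This gives the policy in the opening example. With 100 seats, the integrality condition of Proposition 1 holds, so nothing is lost to rounding.

### 2.2 A continuous range of fares

Let $\tau$ be the largest root of

$$(L+1)\,\tau\ln\tau=(\tau+L)(\tau-1). \tag{11}$$

Thus $\tau=1$ for $L=1$, and $\tau\approx2.817$ for $L=2$. Define

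$$\kappa=\frac{(L+\tau)^2}{r\tau},\qquad \sigma=\sqrt{1-\frac{4L}{\kappa}},$$

$$a=\frac r{L+\tau},\qquad b=\tau a,\qquad A=\frac{1-\sigma}{2L},\qquad B=\frac{1+\sigma}2 .$$

**Theorem 2** *For every $L\ge1$ and $0<r\le1$,*

$$\frac1{\rho_L([r,1])}=\frac2{1+\sigma}+\ln\frac{L(1+\sigma)}{1-\sigma}.$$

*With $\rho=\rho_L([r,1])$, an optimal $\mu$ is log-uniform on $[A,B]$ with probability $\rho\ln(B/A)$, and log-uniform on $[a,b]$ with probability $\rho/B$. For $L=1$, the second component is the point $r/2$.*

The proof is in the Appendix. It adapts methods for bounding sums of dependent risks: a piecewise linear dual function as in [9], and a coupling of the kind used in [6]. For $r=1$, the constant is the one found by Vovk and Wang [20] for the harmonic mean of dependent p-values.

Since $AB=1/\kappa$, the formula can be written $1/\rho=\ln\kappa+1/B+2\ln B$. The sum of the last two terms increases to 1 as $B$ increases from $1/2$ to 1. Consequently,

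$$\frac1{\rho_L([r,1])}\ \le\ 1+\ln\frac1r+\ln\frac{(L+\tau)^2}{\tau}, \tag{12}$$

and the difference between the two sides tends to zero as $r\to0$ or $L\to\infty$. The first two terms are the single-flight constant $\Delta$. The last is the entire asymptotic cost of the network and of unobserved choice. It equals $\ln4$ for $L=1$. By (11), $\tau\sim L\ln L$, so it equals $\ln L+\ln\ln L+o(1)$ for large $L$.

### 2.3 Comparison with simpler policies

Deterministic booking limits cannot guarantee more than $r$ in a market that has both fares $r$ and 1 (compare [16]). If the first customer is offered a product at fare $r$, she may buy it although she would have paid 1. If she is not, it may be the only product she wants.

A policy is *fare-ordered* if it always offers exactly the available products whose fare is at least some threshold. The threshold may be random and may depend on the history. The simplest such policy draws one threshold at the start from the distribution of [10], which has $V(f)=f/\Delta$ for every fare $f$. We record its guarantee, which follows from the usual greedy argument.

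**Proposition 4** *With at most $L$ legs per itinerary and any capacities, the single random threshold has competitive ratio at least $1/((L+1)\Delta)$.*

**Proof.** Fix the threshold $\theta$. Let $N$ be the number of sales and $O_t$ the set offered to $t$. A product in her market with $f_j\ge\theta$ either lies in $O_t$ or uses a sold-out flight. The sold-out flights have at most $LN$ seats in all. So (1) gives

$$\sum_{t}\sum_{j:\,f_j\ge\theta}z_{tj}\le\sum_t\pi_t(O_t)+LN .$$

The right side has expectation $(L+1)E[N\mid\theta]$, and $v'\ge\theta N$. Multiply by $\theta$ and average to obtain $(L+1)E[v']\ge\sum_{t,j}z_{tj}V(f_j)=v^*/\Delta$. □

Table 1 compares this guarantee with the optimum.

| $r$ | One flight, $1/\Delta$ | $L=1$, optimal | $L=1$, Prop. 4 | $L=2$, optimal | $L=2$, Prop. 4 |
|---|---|---|---|---|---|
| 1 | 1.000 | .500 | .500 | .364 | .333 |
| .5 | .591 | .341 | .295 | .273 | .197 |
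| .25 | .419 | .270 | .210 | .226 | .140 |
| .1 | .303 | .214 | .151 | .186 | .101 |
| .01 | .178 | .143 | .089 | .130 | .059 |

Table 1: Large-capacity guarantees for fares in $[r,1]$

Adjusting the threshold over time cannot close the gap when the fare range is wide.

**Proposition 5** *For parallel flights of any common capacity $n$ and fares in $[r,1]$, $r<1$, fare-ordered policies cannot guarantee more than $\ln2/\ln(1/r)$ on all networks.*

**Proof.** Number the flights $N+1,\dots,N'$, where $N'=\lfloor N/r\rfloor$. Each is sold at all the fares $N/\ell$, $N<\ell\le N'$. Groups of $n$ customers arrive in the order $\ell=N',\dots,N+1$. Group $\ell$ accepts fares up to $N/\ell$ on flights numbered up to $\ell$, and prefers lower-numbered flights. Seating group $\ell$ on flight $\ell$ earns $nN(\ln(1/r)-o(1))$ as $N\to\infty$.

A fare-ordered policy offers the same fares on all flights with seats, so the flights fill in increasing order. If its last sale is to group $\ell$, it has sold at most $n\ell$ seats, all to groups numbered $\ell$ or higher. Its revenue is at most

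$$nN\sum_{m=\ell}^{2\ell-1}\frac1m\le nN\Big(\ln2+\frac1N\Big).$$

Letting $N\to\infty$ completes the proof. □

By (12), the optimal large-capacity ratio is asymptotic to $1/\ln(1/r)$ as $r\to0$. In this limit, fare-ordered policies achieve at most a fraction $\ln2\approx0.69$ of it.

## 3 Conclusions

The competitive approach to booking extends to networks with customer choice, and it needs no choice model to do so. The optimal large-capacity policy uses only the seller's own booking counts. It ranks products by fare net of bid prices and applies a random cutoff. In the program that determines its ratio, the unknown customer counts as one more leg.

Three limitations remain. Theorem 1 is a worst case over the number of flights, and a particular small network may admit a better ratio, as a single flight does. For very small capacities, the gap of $1/n$ is significant and we do not know the exact ratio. Finally, each customer sees one offer. A customer who can search repeatedly could wait for a low markup, and the best guarantee against such behavior is open.

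## Appendix

**Proof of Corollary 1.** Fix $\theta>0$. Since $0\le Y_t\le1$, convexity shows that the conditional expectation of $e^{-\theta Y_t}$, given the past, is at most

$$1-(1-e^{-\theta})\bar Y_t\le\exp\big(-(1-e^{-\theta})\bar Y_t\big).$$

Hence $\exp\sum_t\big((1-e^{-\theta})\bar Y_t-\theta Y_t\big)$ has expectation at most 1. Put $\gamma=(1-e^{-\theta})/\theta$. By Markov's inequality, with probability at least $1-\delta$,

$$\sum_tY_t\ge\gamma\sum_t\bar Y_t-\frac{\ln(1/\delta)}\theta .$$

We have $0<\gamma\le1$ and $\gamma\ge1-\theta/2$. So (3) and (6) give

$$v'\ge \gamma w-\frac{\ln(1/\delta)}\theta\ge w-\frac{\theta w}2-\frac{\ln(1/\delta)}\theta .$$

Take $\theta=\sqrt{2\ln(1/\delta)/w}$. □

**Proof of Lemma 2.** Choose $c'$ with $\rho(\mathcal F)<c'<c$. For a pattern $e$ and a tuple of distributions $\mu=(\mu_k)$, let

$$\phi_e(\mu)=\frac1{f_e}\sum_{k\in S_e^+}V_k(x_{ek}).$$

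This function is affine and upper semicontinuous on the compact convex set of tuples. The closed sets $\{\mu:\phi_e(\mu)\ge c'\}$ have empty intersection, since $c'>\rho(\mathcal F)$. By compactness, the same is true for some finite set $\mathcal E_0$ of patterns.

The convex set of vectors $(\phi_e(\mu))_{e\in\mathcal E_0}$ is then disjoint from $[c',\infty)^{\mathcal E_0}$. A separating hyperplane provides weights $w_e\ge0$, summing to 1, such that $\sum_ew_e\phi_e(\mu)\le c'$ for all $\mu$.

Put $m_e=w_e/f_e$. Take each $\mu_k$ to be a point mass at some $y_k\in[0,1]$, and maximize over the $y_k$ separately. This gives

$$\sum_k\ \max_{0\le y\le1}\ \Big(y\sum_{e:\ k\in S_e^+,\ x_{ek}\ge y}m_e\Big)\ \le\ c'\ <\ c\sum_em_ef_e .$$

The outer expressions are continuous and positively homogeneous in $(m_e)$. The strict inequality therefore holds for some nonnegative integers $m_e$. Let $\mathcal E$ contain $m_e$ copies of each $e\in\mathcal E_0$. □

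**Proof of Theorem 2.** We use the following theorem of Wang and Wang [21]. *Suppose a distribution on $[a,b]$ has a monotone density, and its mean lies in $[a+(b-a)/K,\ b-(b-a)/K]$. Then there are $K$ random variables, each with this distribution, whose sum is constant.*

*Preliminaries.* The function

$$\ln y-\frac{(y+L)(y-1)}{(L+1)y}$$

vanishes at $y=1$, tends to $-\infty$ as $y\to\infty$, and has derivative $-(y-1)(y-L)/((L+1)y^2)$. So $\tau$ exists and $\tau\ge L$. In particular $b\ge La$. Also $4L/\kappa\le r\le1$, so $\sigma$ is real. The definitions and (11) give

$$La+b=r,\quad ab=\frac r\kappa,\quad LA+B=1,\quad AB=\frac1\kappa,\quad (L+1)\ln\frac ba=\kappa(b-a). \tag{13}$$

For $x\ge b$, define $s(x)$ by $1/s(x)+L/x=\kappa$. Then $s$ decreases from $s(b)=a$ toward $1/\kappa$, and $ds/s^2=-L\,dx/x^2$. Put

$$\psi(x)=x+Ls(x)=\kappa\,x\,s(x).$$

Since $Ls(x)\le La\le b\le x$, we have $\psi'(x)=1-L^2s(x)^2/x^2\ge0$. Moreover $\psi(b)=r$ and $\psi(x)\to\infty$, so $\psi(x)=1$ for some $x\ge b$. At that point the numbers $x\ge Ls(x)$ have sum 1 and product $L/\kappa$. They must be $B$ and $LA$. Thus $\psi(B)=1$, $s(B)=A$, and $A\le a\le b\le B$.

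Let $R=\ln(B/A)+1/B$. This is the right side of the formula in the theorem.

*The value is at least $1/R$.* Let $\varphi$ be the distribution function of the uniform distribution on $[a,b]$, which is a point mass if $L=1$. Define

$$H(x)=\begin{cases}0,&x<A,\\ x-A+(L+1)A\,\varphi(x),&A\le x\le B,\\ 1,&x>B.\end{cases}$$

By (13), $H(B)=1$. Let $d\mu(y)=dH(y)/(Ry)$, so that $V_\mu=H/R$.

We check that $(L+1)\int d\varphi(y)/y=\kappa$. For $L\ge2$ this is the last identity in (13). For $L=1$, both sides equal $4/r$. The total mass of $\mu$ is therefore $(\ln(B/A)+\kappa A)/R=1$, and $\mu$ is the mixture described in the theorem.

Suppose $\sum_{k=0}^Lx_k\ge f\in[r,1]$. If some $x_k\ge B$, then $\sum_kH(x_k)\ge1\ge f$. Otherwise $H(x_k)\ge x_k-A+(L+1)A\varphi(x_k)$ for every $k$, and so

$$\sum_kH(x_k)\ \ge\ f+(L+1)A\Big(\sum_k\varphi(x_k)-1\Big).$$

It remains to show $\sum_k\varphi(x_k)\ge1$. This is clear if some $x_k\ge b$, which is always the case when $L=1$. Otherwise $\varphi(x_k)\ge(x_k-a)/(b-a)$ for each $k$, and the sum is at least $(r-(L+1)a)/(b-a)=1$. Hence (9) holds with $c=1/R$.

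*The value is at most $1/R$.* Let $V=V_\mu$ satisfy (9). We bound the integral in (10) in two parts.

First consider $[a,b]$, for $L\ge2$. By (13), the distribution on $[a,b]$ with density proportional to $x^{-2}$ has mean

$$\frac{ab\ln(b/a)}{b-a}=\frac r{L+1}=a+\frac{b-a}{L+1}.$$

By [21], there are $L+1$ random variables with this distribution whose sum is $r$. Applying (9) to them and taking expectations,

$$\int_a^bV(x)\frac{dx}{x^2}\ \ge\ \frac{cr}{L+1}\Big(\frac1a-\frac1b\Big)=c\ln\frac ba. \tag{14}$$

For $L=1$, both sides of (14) are zero.

Second, substitute $s=s(x)$ on $(1/\kappa,a]$, and apply (9) to the vector $(x,s(x),\dots,s(x))$ with $f=\min\{\psi(x),1\}$:

$$\begin{aligned}
\int_{1/\kappa}^aV(s)\frac{ds}{s^2}+\int_b^\infty V(x)\frac{dx}{x^2}
&=\int_b^\infty\big(V(x)+LV(s(x))\big)\frac{dx}{x^2}\\
&\ge c\int_b^B\big(x+Ls(x)\big)\frac{dx}{x^2}+\frac cB\\
&=c\Big(\ln\frac Bb+\ln\frac aA+\frac1B\Big).
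\end{aligned}$$

Adding (14) and using (10) gives $cR\le1$. □
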